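\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lm}{\underline{\mu}}
\newcommand{\um}{\overline{\mu}}
\newcommand{\ns}{n^{\mathrm{s}}}
\newcommand{\nd}{n^{\mathrm{d}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\Large\bf Minimax Change Point Detection in Precision Matrices under Strong Mixing}
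\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study change points in the precision matrix of a $p$-dimensional time series, assuming only geometric strong mixing, sub-Weibull coordinates and bounded eigenvalues. Let $\eta$ be the Frobenius norm of the jumps and $\Delta$ their spacing. In this model, Lin, Poignard, Pong and Takeda obtained the localization error $p^3/\eta^2$, which Lin and Poignard reduced to $p^2/\eta^2$. Both bounds suppose that the number of change points has been estimated correctly. We determine the optimal rates. Up to logarithms, the change points can be counted and located as soon as $\Delta\eta^2\gtrsim p^{3/2}$, with error $p/\eta^2+p^3/(\Delta\eta^4)$. For $\eta$ below a constant, neither the condition nor the error can be improved. When a jump affects $k$ entries, the boundary becomes $\min(k,p^{3/2})$, and for strong signals we identify the minimax error up to a constant factor. One procedure, running in nearly linear time in the sample size, attains these rates without knowing $\Delta$, $\eta$ or $k$. We also sharpen the guarantees of the Group Fused D-trace LASSO itself.

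\medskip\noindent\textbf{Key words}: Change points, Minimax rates, Precision matrix, Sparsity, Strong mixing.
\end{abstract}

\section{Introduction}

The dependence between the components of a time series often changes abruptly, and a large literature aims to date such changes in the precision matrix. Fused penalties were used for this purpose in \cite{KX,GN,BS}. The sharpest localization results concern independent Gaussian or sub-Gaussian vectors. In that setting, \cite{WYR} obtained near-optimal rates for jumps measured in operator norm, and \cite{KZTM} developed inference for a single change point in a sparse graphical model. For $T$ Gaussian observations and jumps of Frobenius norm $\eta$ at spacing $\Delta$, \cite{LWR} proved consistency when $\Delta\eta^2\gg p^2\log(pT)$, and the error $\log(T)/\eta^2$ when $\Delta\eta^2\gg p^4\log^2(pT)$.

This paper works in the broader model of Lin, Poignard, Pong and Takeda \cite{LPPT}. The series is strongly mixing and its tails are controlled coordinate by coordinate, which allows, for instance, a volatility factor common to all coordinates. Their main result, Theorem 3.1, concerns the Group Fused D-trace LASSO (GFDtL), which is built on the loss of \cite{ZZ}. More recently, Lin and Poignard \cite{LP} lowered the power of $p$ in the same model with a fused least squares estimator of the covariance matrix. (With bounded eigenvalues, covariance and precision jumps have comparable Frobenius norms.) They also gave conditions under which the number of change points is not underestimated. The table compares these results with ours, omitting logarithms.

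\begin{center}
\begin{tabular}{l|ccc}\hline\hline
 & required $\Delta\eta^2$ & localization error & correct number\\ \hline
\cite[Theorem 3.1]{LPPT} & $p^3$ & $p^3/\eta^2$ & assumed\\
\cite[Theorem 3.1]{LP} & $p^2$ & $p^2/\eta^2$ & assumed\\
Theorem \ref{thm:main} & $p^{3/2}$ & $p/\eta^2+p^3/(\Delta\eta^4)$ & proved\\
Theorem \ref{thm:main}, $k$ entries change & $k$ & $\min(k,p)/\eta^2$ & proved\\ \hline\hline
\end{tabular}
\end{center}

Our procedure learns the direction of a jump away from a candidate date, and then tests that direction near the date. Several of its ingredients come from earlier work. Projection on a direction learned from a separate sample is used in \cite{WS,WYR}, and for dependent data in \cite{GWS}. Median-of-means change point tests are studied in \cite{LCWY}. Retaining the shortest significant windows follows \cite{PCV,F}. The observation that a sparse change of parameters is visible in a single second moment was made for regression in \cite{CKL}. The difficulty here is that strong mixing does not make a window nearly independent of its past and future taken together. Stronger, interlaced mixing conditions such as the one in \cite{LCWY} would do so. We avoid them by writing moments of our statistics as mixtures of products.

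Our contributions are as follows. We construct an estimator with the rates in the table, with no restriction on the number of change points and no upper bound on the jumps. We prove matching lower bounds, which show that the exponents $1$ and $3/2$ of the dimension are intrinsic to the model. Finally, we improve the bounds of \cite{LPPT} for GFDtL itself.

Section \ref{sec:framework} describes the model and the procedure. Section \ref{sec:asym} states the upper bounds and Section \ref{sec:lower} the lower bounds. Section \ref{sec:conc} concludes. The proofs are in the Appendices.

\medskip
\noindent\textbf{\textit{Notation:}} For a matrix $A$, $\|A\|_F$ is the Frobenius norm, $\|A\|_{\max}$ the largest absolute entry, $\|A\|_1$ the sum of the absolute entries, $\|A\|_{1,\mathrm{off}}$ the same sum without the diagonal, and $\|A\|_0$ the number of non-zero entries. We put $\langle A,B\rangle=\tr(A^\top B)$. Soft thresholding, $\phi_\theta(x)=\mathrm{sgn}(x)(|x|-\theta)_+$, acts on matrices entrywise. For integers, $[s,t)=\{s,\ldots,t-1\}$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the constants in Assumptions \ref{as:dgp}--\ref{as:eig} and, in Theorems \ref{thm:main}--\ref{thm:gfdtl} and their proofs, on the tuning constant $\kappa$.

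\section{Framework}\label{sec:framework}

We observe centered vectors $X_1,\ldots,X_T\in\mathbb{R}^p$, with $p,T\ge2$. There are unknown dates $1=T^*_0<T^*_1<\cdots<T^*_{m^*+1}=T+1$ such that $\Var(X_t)=\Sigma^*_j=\Omega_j^{*-1}$ on the block $\Bc^*_j=[T^*_{j-1},T^*_j)$, with $\Omega^*_{j+1}\neq\Omega^*_j$. Stationarity within a block is not required. An interval \emph{covers} the change point $T^*_j$ if it contains both $T^*_j-1$ and $T^*_j$. The \emph{window} with center $t$ and radius $R$ is $[t-R,t+R)$.

The procedure takes a level $\epsilon\in(0,1)$, a constant $\kappa>0$ and a \emph{variance profile}. The latter is a non-decreasing function $V:[0,\infty)\to[1,\infty)$ such that $V(2k)\le2^{2+1/\gamma}V(k)$ and
\begin{equation}\label{eq:profile}
\Var\Big(\sum_{t\in I}X_t^\top AX_t\Big)\le V(\|A\|_0)\,|I|\,\|A\|_F^2
\end{equation}
for all intervals $I$ and symmetric matrices $A$. Here $\gamma$ is the tail exponent of Assumption \ref{as:dgp}. Proposition \ref{prop:var} supplies a profile that is valid throughout the model. Set
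\[
L=\log(pT/\epsilon),\qquad q=\lceil2L\rceil+16,\qquad \tau_n=\kappa\Big(\sqrt{\frac Ln}+\frac{L^{1+1/\gamma}}n\Big),
\]
so that $L>1$ and $q\le19L$. With $S_I=|I|^{-1}\sum_{t\in I}X_tX_t^\top$, define the contrasts
\[
W_{t,n,i}=S_{[t+(2i-1)n,\;t+2in)}-S_{[t-2in,\;t-(2i-1)n)},\qquad1\le i\le2q,
\]
whenever $n$ is a power of two and both intervals lie in the sample. A contrast $W=W_{t,n,i}$, used as a \emph{pilot}, generates $q+1$ pairs $(A,\widehat\sigma)$ of a direction and a noise level:
\begin{align}
A&=W, & \widehat\sigma&=V(p^2)^{1/2}\big(\|W\|_F+2p\tau_n\big),\label{eq:dense}\\
A&=\phi_{3\theta}(W), & \widehat\sigma&=V(\|\phi_\theta(W)\|_0)^{1/2}\big(\|\phi_\theta(W)\|_F+\tau_n\big),\label{eq:sparse}
\end{align}
where $\theta=2^l\tau_n$ and $l=1,\ldots,q$. The pilot is \emph{admissible} for $(t,h)$ if $(2i-1)n\ge(4q+1)h$. The estimator is computed in four steps.

\begin{enumerate}
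\item Flag the window with center $t$ and radius $2n$ if $\|W_{t,n,1}\|_{\max}>\tau_n$.
\item For each power of two $h\ge\kappa L^2$, flag the window with center $t$ and radius $4qh$ if some pair $(A,\widehat\sigma)$ from an admissible pilot satisfies
\[
\langle A,W_{t,h,a}\rangle>5\widehat\sigma/\sqrt h\quad\text{for at least $q$ indices }a\in\{1,\ldots,2q\}.
\]
\item Go through the flagged windows by increasing radius, and retain each one that is disjoint from those already retained. Denote the retained windows, from left to right, by $\widehat K_1,\ldots,\widehat K_{\widehat m}$, and their centers by $\widehat T_1,\ldots,\widehat T_{\widehat m}$.
\item Let $\widehat\Bc_j$ run from the last index of $\widehat K_{j-1}$ (from $1$ if $j=1$) to the first index of $\widehat K_j$ (to $T$ if $j=\widehat m+1$). With $\lm$ as in Assumption \ref{as:eig}, put
\[
\widehat\Omega_j=\underset{0\prec\Theta\preceq\lm^{-1}I_p}{\arg\min}\Big\{\tr(S_{\widehat\Bc_j}\Theta)-\log\det\Theta+\tau_{|\widehat\Bc_j|}\|\Theta\|_1\Big\}.
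\]
\end{enumerate}
Once the partial sums of $X_tX_t^\top$ are stored, each of the $O(TL^4)$ tests costs $O(p^2L)$ operations. The change points are therefore obtained in $O(p^2TL^5)$ operations.

For comparison, the GFDtL estimator of \cite{LPPT} is a minimizer $\{\widetilde\Theta_t\}_{t=1}^T$, over $\Theta_t\succeq0$, of
\begin{equation}\label{eq:gfdtl}
\frac1T\sum_{t=1}^T\Big[\frac12\tr(\Theta_t^2X_tX_t^\top)-\tr(\Theta_t)\Big]+\lambda_1\sum_{t=1}^T\|\Theta_t\|_{1,\mathrm{off}}+\lambda_2\sum_{t=2}^T\|\Theta_t-\Theta_{t-1}\|_F.
\end{equation}
We write $\widetilde T_1<\cdots<\widetilde T_{\widetilde m}$ for its change points and $\widetilde\Omega_j$ for its successive values.

\section{Asymptotic Properties}\label{sec:asym}

Define the block lengths $\Ic^*_j=T^*_j-T^*_{j-1}$ and
\[
\Delta_j=\min(\Ic^*_j,\Ic^*_{j+1}),\quad\eta_j=\|\Omega^*_{j+1}-\Omega^*_j\|_F,\quad k_j=\|\Omega^*_{j+1}-\Omega^*_j\|_0,\quad s_j=\|\Omega^*_j\|_0.
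\]
Let $\Ic_{\min}=\min_j\Ic^*_j$ and $\eta_{\min}=\min_j\eta_j$. Our bounds hold for every $T$, so all these quantities, as well as $p$ and $m^*$, may vary with $T$. The dense case $k_j=s_j=p^2$ is allowed. The mixing coefficient is
\[
\alpha(g)=\sup_t\,\sup\big\{|\Pb(A\cap B)-\Pb(A)\Pb(B)|:A\in\sigma(X_s,s\le t),\ B\in\sigma(X_s,s\ge t+g)\big\}.
\]

\begin{assumption}\label{as:dgp}
(i) $\alpha(g)\le c_\alpha\rho^g$ for all $g\ge1$, where $c_\alpha>0$ and $0<\rho<1$.
(ii) $\Pb(|X_{u,t}X_{v,t}|>s)\le\exp(1-(s/b)^\gamma)$ for all $u,v,t$ and $s>0$, where $b,\gamma>0$.
\end{assumption}

\begin{assumption}\label{as:eig}
The eigenvalues of all $\Sigma^*_j$ lie in $[\lm,\um]\subset(0,\infty)$.
\end{assumption}

These are Assumptions 1--2 of \cite{LPPT,LP}. We have made explicit the supremum over $t$ in $\alpha(g)$, which the exponential inequality used in those papers requires. The assumptions bound the variance of quadratic forms as follows. Put
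\[
\omega(k)=\min(k,p)\,\log^{1+1/\gamma}(e+k/p)\ \text{ for }k\ge1,\qquad\omega(k)=\omega(1)\ \text{ for }k<1.
\]

\begin{proposition}\label{prop:var}
Under Assumptions \ref{as:dgp}--\ref{as:eig}, $V=C_0\,\omega$ is a variance profile, for a constant $C_0$ that depends only on the constants in these assumptions.
\end{proposition}

The signal condition involves two sample sizes, suited respectively to sparse and to dense jumps:
\[
\ns_j=\frac{k_jL}{\eta_j^2}+\frac{\sqrt{k_j}\,L^{1+1/\gamma}}{\eta_j},\qquad
\nd_j=\frac{V(p^2)L}{\eta_j^2}\Big(1+\frac{p^2L^2}{\Delta_j\eta_j^2}\Big)+L^{3+2/\gamma}.
\]

\begin{assumption}\label{as:snr}
$\Delta_j\ge C_1\min(\ns_j,\nd_j)$ for $j=1,\ldots,m^*$.
\end{assumption}

With $V=C_0\omega$, Assumption \ref{as:snr} asks that $\Delta_j\eta_j^2\gtrsim\min(k_j,p^{3/2})$, up to powers of $L$. For sparse jumps it allows $p$ to be much larger than $T$, even when the precision matrices are dense. The localization rate is
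\[
r_j=\begin{cases}\min\big\{\ns_j,\ V(k_j)L/\eta_j^2+L^3\big\}&\text{if }\Delta_j\ge C_1\ns_j,\\ \nd_j&\text{otherwise.}\end{cases}
\]
Note that $r_j\le\nd_j$ in both cases.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:dgp}--\ref{as:eig} hold, and let $V$ be a variance profile. Let $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on the constants in these assumptions. There are constants $C_1,C_2$ such that, with probability at least $1-\epsilon$, every retained window covers a true change point and, if Assumption \ref{as:snr} holds:
\begin{itemize}
\item[(i)] $\widehat m=m^*$, and each $\widehat K_j$ covers $T^*_j$ and has radius at most $C_2r_j$. In particular,
\[
|\widehat T_j-T^*_j|\le C_2\,r_j,\qquad j=1,\ldots,m^*.
\]
\item[(ii)] $\displaystyle\|\widehat\Omega_j-\Omega^*_j\|_F\le\frac{6\kappa\sqrt{s_j}}{\lm^2}\Big(\sqrt{\frac L{\Ic^*_j}}+\frac{L^{1+1/\gamma}}{\Ic^*_j}\Big)$ for $j=1,\ldots,m^*+1$.
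\end{itemize}
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem 3.1 of \cite{LPPT} gives the error $T\delta_T$ under conditions that include
\[
T\delta_T\gtrsim\log^{1+2/\gamma}(pT),\qquad p^2\max_j\|\Omega^*_j\|_F^2\,\log(pT)/\eta_{\min}^2\ll T\delta_T\ll\Ic_{\min}.
\]
Take $\epsilon=1/T$ and note that $\|\Omega^*_j\|_F^2\ge p/\um^2$. These conditions then give $x:=p^2L/\eta_{\min}^2=o(T\delta_T/p)$, and hence $\ns_j\le x+(xL^{1+2/\gamma})^{1/2}=o(T\delta_T)$. So whenever that theorem applies, Assumption \ref{as:snr} holds for large $T$ and $r_j=o(T\delta_T)$, logarithms included. Its further hypotheses, that the estimated number is correct, $m^*=O(\log T)$ and $\max_j\eta_j=O(1)$, are not needed here. In point (ii), its stochastic term of order $(p^3L/\Ic^*_j)^{1/2}$ becomes $(s_jL/\Ic^*_j)^{1/2}$, and its other terms disappear.
\end{remark}

\begin{remark}
For independent Gaussian data, $V\equiv\max(1,2\um^2)$ is a variance profile. If $\Delta_j\gtrsim L^5$, Assumption \ref{as:snr} then reads $\Delta_j\eta_j^2\gtrsim\min(k_jL,pL^{3/2})$. The error is $O(L/\eta_j^2+L^3)$ once $\Delta_j\eta_j^2\gtrsim k_jL$, hence at the latest at $p^2L$. The corresponding conditions in \cite[Theorems 3.9--3.10]{LWR} are $p^2L$ and $p^4L^2$, although their error has no $L^3$ term. That term comes from the restriction $h\ge\kappa L^2$, which serves only to control serial dependence.
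\end{remark}

The next result concerns GFDtL and places no prior restriction on $\widetilde m$.

\begin{theorem}\label{thm:gfdtl}
Suppose Assumptions \ref{as:dgp}--\ref{as:eig} hold and $\kappa\ge\kappa_0$. There are constants $c,C$ with the following property. Let $n\le\Ic_{\min}/4$ be a positive integer such that
\[
p\tau_n\le\lm\qquad\text{and}\qquad p\tau_n+\lambda_2T/n+\lambda_1T\max_j\sqrt{s_j}\le c\,\eta_{\min}.
\]
Then, with probability at least $1-\epsilon$, every minimizer of \eqref{eq:gfdtl} satisfies:
\begin{itemize}
\item[(i)] Each $T^*_j$, $1\le j\le m^*$, is at distance less than $n$ from some $\widetilde T_l$. In particular, $\widetilde m\ge m^*$.
\item[(ii)] If $\widetilde m=m^*$, then $\max_j|\widetilde T_j-T^*_j|<n$ and, for all $j$,
\[
\|\widetilde\Omega_j-\Omega^*_j\|_F\le C\big(p\tau_{\Ic^*_j}+\lambda_2T/\Ic^*_j+\lambda_1T\sqrt{s_j}\big).
\]
\end{itemize}
\end{theorem}

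Under the assumptions of \cite{LPPT} one can take $n=\lfloor T\delta_T\rfloor$, so this contains their Theorems 3.1 and 3.2. It also lowers the power of $p$ in the localization error from $3$ to $2$, which is the power found in \cite{LP} for least squares.

\section{Minimax Lower Bounds}\label{sec:lower}

Fix $\rho\in(0,1)$, $\gamma>0$, $c_\alpha\ge1$, $b\ge2$, $\lm\le1/2$ and $\um\ge2$. For positive integers $m,\Delta,k$ and $\eta>0$, let $T=(2m+1)\Delta$. Let $\mathcal M$ be the set of laws satisfying Assumptions \ref{as:dgp}--\ref{as:eig} with $m^*=m$ and with $\Delta_j\ge\Delta$, $\eta_j\ge\eta$, $k_j\le k$ for all $j$. The \emph{minimax error} $r^*$ is the infimum of those $r\ge0$ for which some estimator $(\check T_1,\ldots,\check T_m)$ satisfies
\[
\inf_{\Pb\in\mathcal M}\Pb\Big(\max_{1\le j\le m}|\check T_j-T^*_j|\le r\Big)\ge1-\epsilon.
\]

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for $\eta\le c$, $4\le k\le p^2$ and $\epsilon\le1/16$.
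\begin{itemize}
\item[(i)] $r^*\ge c\min\{\Delta,\ \omega(k)\log(m/\epsilon)/\eta^2\}$.
\item[(ii)] If $\Delta\eta^2\le k$, then $r^*\ge c\min\{\Delta,\ p^3/(\Delta\eta^4)\}$.
\item[(iii)] For each $\iota\in(0,1/4]$ there is $c_\iota>0$ such that $r^*\ge c_\iota\Delta$ whenever $k\le p^{3/2-\iota}$ and $\Delta\eta^2\le c_\iota k\log p$.
\end{itemize}
\end{theorem}

Together with Theorem \ref{thm:main} for $V=C_0\omega$, this yields three regimes. Up to powers of $L$, in both the conditions and the rates,
\[
\begin{array}{ll}
r^*\gtrsim\Delta&\text{if }\ \Delta\eta^2\lesssim\min(k,p^{3/2}),\\[2pt]
r^*\asymp p^3/(\Delta\eta^4)&\text{if }\ p^{3/2}\lesssim\Delta\eta^2\lesssim k,\\[2pt]
r^*\asymp\min(k,p)/\eta^2\qquad&\text{if }\ \Delta\eta^2\gtrsim k.
\end{array}
\]
The model of \cite{LPPT} is the case $k=p^2$. The proofs of points (ii) and (iii) use independent observations with coordinates $\pm1$. The boundary $p^{3/2}$ is therefore caused by dependence between coordinates, and not by serial dependence or heavy tails.

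\begin{remark}
In two cases the bounds match up to constants. First, suppose that $\Delta\ge C_1\ns$, with $\ns$ evaluated at $(k,\eta)$, that $\omega(k)\ge\eta^2L^2$, and that $m/\epsilon$ is at least a fixed positive power of $pT$. Then $\log(m/\epsilon)\asymp L$ and, since $\omega(k)\le Ck$,
\[
r^*\asymp\frac{\min(k,p)\,\log^{1+1/\gamma}(e+k/p)\,\log(pT/\epsilon)}{\eta^2}.
\]
Second, suppose that $k\le p^{3/2-\iota}$, that $\Delta\ge L^{1+2/\gamma}$, and that $T/\epsilon$ is at most a fixed power of $p$. Then Assumption \ref{as:snr} holds when $\Delta\eta^2\ge Ck\log p$, which matches point (iii).
\end{remark}

\section{Concluding Remarks}\label{sec:conc}

We have found the optimal dependence on the dimension, the sparsity, the spacing and the jump size for locating change points in the model of \cite{LPPT}. Several questions remain. In the intermediate regime the bounds differ by logarithms, and they do not describe the transition at $\Delta\eta^2\approx k$ when $p^{3/2}\ll k\ll p^2$. The lower bounds cover jumps below a constant, whereas the upper bounds cover all jumps. We do not know whether GFDtL itself attains the optimal rates. Lastly, our thresholds depend on the constants in Assumptions \ref{as:dgp}--\ref{as:eig}, and we have not studied their calibration from data.

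\appendix

\section{Preliminary Results}

Assumptions \ref{as:dgp}--\ref{as:eig} are in force in this section, and $\kappa_0\ge\max(4,\um)$. We use two covariance inequalities \cite[Theorem A.5 and Corollary A.2]{HH}. If $Y$ and $Y'$ are functions of $(X_s)_{s\le t}$ and $(X_s)_{s\ge t+g}$ respectively, then
\begin{equation}\label{eq:cov}
|\Cov(Y,Y')|\le4\alpha(g)\|Y\|_{L^\infty}\|Y'\|_{L^\infty},\qquad|\Cov(Y,Y')|\le8\alpha(g)^{1/2}\|Y\|_{L^4}\|Y'\|_{L^4}.
\end{equation}
Let $\Ec_I=\{\|S_I-\Eb S_I\|_{\max}\le\tau_{|I|}/2\}$, and let $\Ec$ be the intersection of these events over all intervals $I$.

\begin{lemma}\label{lem:entry}
If $\kappa\ge\kappa_0$, then $\Pb(\Ec)\ge1-\epsilon/2$.
\end{lemma}

\begin{proof}
We use the following consequence of \cite[Theorem 1]{MPR}. Let $(Y_t)$ be centered real variables with mixing coefficients at most $c_\alpha\rho^g$ and $\Pb(|Y_t|>s)\le\exp(1-(s/b')^\gamma)$. Then, for $n\ge1$ and $x\ge2$,
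\[
\Pb\Big(\Big|\sum_{t=1}^nY_t\Big|\ge x\Big)\le4n\exp\big(-x^{\gamma/(1+\gamma)}/C\big)+2\exp\big(-x^2/(Cn)\big),
\]
where $C$ depends on $(c_\alpha,\rho,b',\gamma)$. Indeed, the variance parameter of that theorem is bounded by \eqref{eq:cov}, its third term is at most $\exp(-x^2/(Cn))$, and the case $n<4$ follows by padding with zeros.

Apply this to the centered products $X_{u,t}X_{v,t}-\Eb X_{u,t}X_{v,t}$, with $b'=2\max(b,\um)$ and $x=n\tau_n/2$. For $\kappa$ large the bound is at most $6Te^{-6L}$. A union bound over entries and intervals gives $\Pb(\Ec^c)\le6p^2T^3e^{-6L}\le\epsilon/2$.
\end{proof}

Consider intervals $I_1<\cdots<I_N$ with $\min I_{a+1}-\max I_a\ge h$. Let $\Eb'$ denote expectation when the blocks $X_{I_a}=(X_t)_{t\in I_a}$ are independent and each keeps its own law. We say that a function $F$ of these blocks has \emph{mass} at most $M$ if, identically,
\[
F=\int\prod_{a=1}^Nf_a(z,X_{I_a})\,\nu(dz),
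\]
with measurable $|f_a|\le1$ and a signed measure $\nu$ of total variation at most $M$. Bounds on the mass add under sums and multiply under products.

\begin{lemma}\label{lem:mass}
If $F$ has mass at most $M$, then $|\Eb F-\Eb'F|\le4(N-1)\alpha(h)M$.
\end{lemma}

\begin{proof}
For fixed $z$, split off the factors one at a time with the first inequality in \eqref{eq:cov}, as in \cite{VR}. Then integrate over $z$.
\end{proof}

We next attach a deterministic number $\overline\sigma$ to each pair $(A,\widehat\sigma)$. Let $W=W_{t,n,i}$ be a pilot and $\overline W=\Eb W$. Let $\Gc_0$ be the intersection of the events $\Ec_I$ for its two intervals. On $\Gc_0$ we have $\|W-\overline W\|_{\max}\le\tau_n$. For $\theta\ge2\tau_n$ this gives, entrywise,
\begin{equation}\label{eq:sandwich}
|\phi_{3\theta}(W)|\le|\phi_{2\theta}(\overline W)|\le|\phi_\theta(W)|\le|\phi_{\theta/2}(\overline W)|.
\end{equation}
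In cases \eqref{eq:dense} and \eqref{eq:sparse} respectively, define
\[
\overline\sigma=V(p^2)^{1/2}\big(\|\overline W\|_F+p\tau_n\big),\qquad\overline\sigma=V(\|\phi_{2\theta}(\overline W)\|_0)^{1/2}\big(\|\phi_{2\theta}(\overline W)\|_F+\tau_n\big).
\]
In both cases $\overline\sigma\ge\tau_n$, and
\begin{equation}\label{eq:envelope}
V(\|A\|_0)^{1/2}\|A\|_F\le\overline\sigma\le\widehat\sigma\qquad\text{on }\Gc_0.
\end{equation}

\begin{lemma}\label{lem:mom}
Let $\kappa\ge\kappa_0$, let $h\ge\kappa L^2$ be a power of two, and suppose $[t-4qh,t+4qh)$ lies in the sample. Let $(A,\overline\sigma)$ come from a pilot admissible for $(t,h)$. Alternatively, let $A\ne0$ be deterministic and symmetric, with $\overline\sigma=V(p^2)^{1/2}\|A\|_F$. Put
\[
Z_a=\frac{\sqrt h}{5\overline\sigma}\,\langle A,W_{t,h,a}-\Eb W_{t,h,a}\rangle.
\]
Then $\Pb\big(\Ec\cap\{|Z_a|>1\text{ for at least $q$ indices }a\le2q\}\big)\le2e^{-q}$.
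\end{lemma}

\begin{proof}
Fix a set $\mathcal A\subset\{1,\ldots,2q\}$ of size $q$. Consider the $2q$ intervals of the contrasts $W_{t,h,a}$, $a\in\mathcal A$, together with the two intervals of the pilot, if there is one. By admissibility, they are at mutual distance at least $h$. Let $\Gc\supset\Ec$ be the intersection of their events $\Ec_I$, and let $F=\one_\Gc\prod_{a\in\mathcal A}Z_a^2$. Then
\[
\Pb\big(\Ec\cap\{|Z_a|>1\text{ for all }a\in\mathcal A\}\big)\le\Eb F.
\]

We first bound $\Eb'F$. Replace $\one_\Gc$ by the larger $\one_{\Gc_0}$ (by $1$ if $A$ is deterministic) and condition on the pilot blocks. Under $\Eb'$ the $Z_a$ are then independent. By \eqref{eq:profile} and \eqref{eq:envelope}, each has conditional second moment at most
\[
\frac h{25\overline\sigma^2}\cdot\frac{2V(\|A\|_0)\|A\|_F^2}h\le\frac2{25}.
\]
Hence $\Eb'F\le(2/25)^q$.

We next bound the mass of $F$. The indicator $\one_\Gc$ is a product over the blocks and has mass at most $1$. Each entry of $\one_\Gc(W_{t,h,a}-\Eb W_{t,h,a})$ has mass at most $\tau_h$. An entry of a random $A$ has the form $\phi_\vartheta(x-y)$, where $\vartheta\ge0$ and $x,y$ are entries of the sample covariance matrices of the two pilot blocks. On $\Gc$ we have $|x|,|y|\le B:=\um+\tau_n$, and so
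\[
\phi_\vartheta(x-y)=\int_{-B}^B\Big[\one\{x>z\}\one\{y+\vartheta\le z\}-\one\{y>z\}\one\{x+\vartheta\le z\}\Big]dz.
\]
Thus each entry of $\one_\Gc A$ has mass at most $4B$. Now $\overline\sigma\ge\tau_n\ge\um/\sqrt T$ and $\sqrt h\,\tau_h\le2\kappa L^{1+1/\gamma}$. Therefore $\one_\Gc Z_a$ has mass at most
\[
\frac{\sqrt h}{5\tau_n}\cdot4p^2B\tau_h\le4\kappa p^2\sqrt T\,L^{1+1/\gamma}\le M:=4\kappa e^{(3+1/\gamma)L}.
\]
For deterministic $A$, the mass is at most $\sqrt h\,\tau_h\|A\|_1/\|A\|_F\le p\sqrt h\,\tau_h\le M$ as well. So $F$ has mass at most $M^{2q}$.

By Lemma \ref{lem:mass} and a union bound over the at most $4^q$ sets $\mathcal A$, the probability in the statement is at most
\[
(8/25)^q+4^{q+1}(2q+1)c_\alpha\rho^hM^{2q}.
\]
The first term is at most $e^{-q}$. The logarithm of the second is at most $CL^2(1+\log\kappa)-\kappa L^2\log(1/\rho)$, which is below $-q$ for $\kappa$ large.
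\end{proof}

The last lemma shows that a sparse jump of the precision matrix produces large entries in the jump of the covariance matrix, although the latter may be dense.

\begin{lemma}\label{lem:jump}
Let $D_j=\Sigma^*_{j+1}-\Sigma^*_j$ and $\delta_j=\lm^2\eta_j$. Then
\[
\delta_j\le\|D_j\|_F\le\um^2\eta_j,\qquad\frac{\delta_j}{\sqrt{k_j}}\le\|D_j\|_{\max}\le\um,\qquad\sum_{u,v}D_{uv,j}^2\,\one\Big\{|D_{uv,j}|\ge\frac{\delta_j}{2\sqrt{k_j}}\Big\}\ge\frac34\delta_j^2.
\]
\end{lemma}

\begin{proof}
With $\Gamma=\Omega^*_j-\Omega^*_{j+1}$ we have $D_j=\Sigma^*_{j+1}\Gamma\Sigma^*_j$ and $-\um I_p\preceq D_j\preceq\um I_p$. This gives the two upper bounds. Moreover,
\[
\langle D_j,\Gamma\rangle=\|\Sigma_{j+1}^{*1/2}\,\Gamma\,\Sigma_j^{*1/2}\|_F^2\ge\lm^2\eta_j^2.
\]
By the Cauchy--Schwarz inequality, the squares of the $k_j$ entries of $D_j$ on the support of $\Gamma$ sum to at least $\delta_j^2$. Those smaller than $\delta_j/(2\sqrt{k_j})$ in absolute value contribute at most $\delta_j^2/4$. The three lower bounds follow.
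\end{proof}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:var}}

The function $\omega$ is non-decreasing, is at least $1$ and satisfies $\omega(2k)\le2^{2+1/\gamma}\omega(k)$. To prove \eqref{eq:profile}, let $\|A\|_F=1$, and put $k=\|A\|_0$, $\ell=\log(e+k/p)$ and $Q_t=X_t^\top AX_t$.

Assumption \ref{as:dgp}-(ii) gives $\|X_{u,t}X_{v,t}\|_{L^r}\le Cr^{1/\gamma}$ for $r\ge1$. By Minkowski's inequality,
\[
\|Q_t\|_{L^4}\le C\|A\|_1\le C\sqrt k,\qquad\big\|\,\|X_t\|_2^2\,\big\|_{L^r}\le Cp\,r^{1/\gamma}.
\]
Markov's inequality with $r=2\ell$ yields $\Pb(\|X_t\|_2^2>y)\le e^{-2\ell}\le(p/k)^2$ for some $y\le Cp\ell^{1/\gamma}$. Since $Q_t^2\le\|X_t\|_2^2\|AX_t\|_2^2$ and $\Eb\|AX_t\|_2^2\le\um$, we get
\[
\Eb Q_t^2\le y\um+\|Q_t\|_{L^4}^2\,\Pb(\|X_t\|_2^2>y)^{1/2}\le Cp\ell^{1/\gamma}.
\]
Combined with \eqref{eq:cov}, this gives $|\Cov(Q_t,Q_{t+g})|\le C\min(p\ell^{1/\gamma},k\rho^{g/2})$ for $g\ge0$. The sum over $g$ is at most $Ck$. Splitting it at $g=2\ell/\log(1/\rho)$ shows that it is also at most $Cp\ell^{1+1/\gamma}+Cke^{-\ell}\le Cp\ell^{1+1/\gamma}$. Use the first bound if $k\le p$ and the second if $k>p$. \qed

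\subsection{Proof of Theorem \ref{thm:main}}

Apply Lemma \ref{lem:mom} to every test of Step 2. Apply it also to $t=T^*_j$ and $A=D_j$, for every $j$ and every permitted $h$. There are at most $q$ relevant powers of two, so there are at most $3Tq^4$ applications. Their failure probabilities sum to at most $6Tq^4e^{-q}\le456\,Te^{-q/2}\le\epsilon/2$. By Lemma \ref{lem:entry}, with probability at least $1-\epsilon$ the event $\Ec$ holds and, in each application,
\begin{equation}\label{eq:good}
|\langle A,W_{t,h,a}-\Eb W_{t,h,a}\rangle|\le5\overline\sigma/\sqrt h\quad\text{for at least $q+1$ indices }a\le2q.
\end{equation}
We work on this event. Recall from \eqref{eq:envelope} that $\overline\sigma\le\widehat\sigma$ for every test.

A window that covers no change point lies in one block, so the contrasts inside it have mean zero. It is not flagged in Step 1, by $\Ec$, nor in Step 2, by \eqref{eq:good}. Hence every flagged window covers a change point. As the retained windows are disjoint, $\widehat m\le m^*$.

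\medskip
\noindent\textbf{\emph{Proof of point (i).}}
Fix $j$, put $t=T^*_j$, and drop the index $j$ from $D,\delta,\eta,k,\Delta,\ns,\nd$. We claim that some window centered at $t$, with radius $R_j\le C_2r_j$, is flagged. The constants below do not depend on $C_1$, which is chosen last.

If $4qh\le\Delta$, then $\Eb W_{t,h,a}=D$ for all $a\le2q$. By \eqref{eq:good}, Step 2 then flags the window of radius $4qh$, provided that $h\ge\kappa L^2$ and that a pair from an admissible pilot satisfies
\begin{equation}\label{eq:power}
\sqrt h\,\langle A,D\rangle>10\,\widehat\sigma.
\end{equation}
Lemma \ref{lem:jump} gives $\ns\ge c$. So there is a constant $C_3$ such that $C_3\ns\ge1$ and
\begin{equation}\label{eq:tau}
\tau_n\le\delta/(32\sqrt k)\qquad\text{for all }n\ge C_3\ns.
\end{equation}

\emph{Case (a): $\Delta\ge C_1\ns$ and $r_j=\ns$.} Let $n$ be the power of two in $[C_3\ns,2C_3\ns)$. For $C_1$ large we have $2n\le\Delta$, so $\Eb W_{t,n,1}=D$. By Lemma \ref{lem:jump} and \eqref{eq:tau}, $\|W_{t,n,1}\|_{\max}\ge\delta/\sqrt k-\tau_n>\tau_n$. Step 1 flags the window of radius $2n\le4C_3r_j$.

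\emph{Case (b): $\Delta\ge C_1\ns$ and $r_j=V(k)L/\eta^2+L^3\le\ns$.} Let $n$ be the power of two in $(\Delta/4,\Delta/2]$, and take the pilot $W=W_{t,n,1}$, whose mean is $D$. For $C_1$ large, \eqref{eq:tau} applies. Hence there is $l\ge1$ such that
\[
\frac\delta{32\sqrt k}<\theta=2^l\tau_n\le\frac\delta{16\sqrt k}.
\]
We have $l\le q$, because $2^l\le\um/\tau_n\le\sqrt T$. Let $A=\phi_{3\theta}(W)$. Every non-zero $A_{uv}$ has the sign of $D_{uv}$. If $|D_{uv}|\ge\delta/(2\sqrt k)$, then $|D_{uv}|\ge8\theta$ and $|A_{uv}|\ge|D_{uv}|-4\theta\ge|D_{uv}|/2$. Lemma \ref{lem:jump} therefore gives
\[
\langle A,D\rangle\ge3\delta^2/8.
\]
By \eqref{eq:sandwich}, $\|\phi_\theta(W)\|_F\le\|D\|_F$ and $\|\phi_\theta(W)\|_0\le4\|D\|_F^2/\theta^2\le Ck$. The doubling property of $V$ yields $\widehat\sigma\le CV(k)^{1/2}\eta$. So \eqref{eq:power} holds for a power of two $h$ with $\kappa L^2\le h\le Cr_j/L$. For $C_1$ large,
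\[
(4q+1)h\le Cr_j\le C\Delta/C_1\le n.
\]
Thus the pilot is admissible and $4qh\le\Delta$. The window of radius $4qh\le Cr_j$ is flagged.

\emph{Case (c): $\Delta<C_1\ns$.} Here $r_j=\nd$, and $\Delta\ge C_1\nd$ by Assumption \ref{as:snr}. Let $n$ be the power of two in $(\Delta/(8q),\Delta/(4q)]$. Then $n\ge C_1\nd/(152L)$, so for $C_1$ large
\[
n\ge\max\big\{\kappa L^2,\ L^{1+2/\gamma},\ 100V(p^2)/\delta^2\big\}.
\]
Apply \eqref{eq:good} with the deterministic direction $D$ at scale $n$. Among the $q+1$ indices it provides, one satisfies $i\ge q+1$. The pilot $A=W_{t,n,i}$ has mean $D$, and
\[
\langle A,D\rangle\ge\|D\|_F^2-5\big(V(p^2)/n\big)^{1/2}\|D\|_F\ge\delta^2/2.
\]
Also $\tau_n^2\le4\kappa^2L/n\le CL^2/\Delta$. The noise level in \eqref{eq:dense} therefore satisfies
\[
\widehat\sigma^2\le V(p^2)\big(\|D\|_F+3p\tau_n\big)^2\le CV(p^2)\big(\eta^2+p^2L^2/\Delta\big)\le C\eta^4\nd/L.
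\]
So \eqref{eq:power} holds for a power of two $h$ with $\kappa L^2\le h\le C\nd/L$. For $C_1$ large we have $h\le n/2$. Then $(2i-1)n\ge(2q+1)n\ge(4q+1)h$ and $4qh\le\Delta$. The window of radius $4qh\le Cr_j$ is flagged, which proves the claim.

In all cases $r_j\le\Delta_j/C_1$. Taking $C_1\ge8C_2$ gives $R_j\le\Delta_j/8$. By Step 3, some retained window of radius at most $R_j$ meets $[T^*_j-R_j,T^*_j+R_j)$. It lies in $[T^*_j-3R_j,T^*_j+3R_j)\subset\Bc^*_j\cup\Bc^*_{j+1}$ and covers a change point, so it covers $T^*_j$ and no other. Distinct values of $j$ therefore give distinct retained windows. Since $\widehat m\le m^*$, point (i) follows.

\medskip
\noindent\textbf{\emph{Proof of point (ii).}}
Set $R_0=R_{m^*+1}=0$. By the above, $\widehat\Bc_j\subset\Bc^*_j$ and $|\widehat\Bc_j|\ge\Ic^*_j-2R_{j-1}-2R_j\ge\Ic^*_j/2$. Put $\tau=\tau_{|\widehat\Bc_j|}\le2\tau_{\Ic^*_j}$. On $\Ec$, $\|S_{\widehat\Bc_j}-\Sigma^*_j\|_{\max}\le\tau/2$.

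We conclude with the usual argument for the graphical LASSO, as in \cite{RBLZ}. The matrix $\Omega^*_j$ is feasible. On the feasible set, the second derivative of $-\log\det\Theta$ in a symmetric direction $E$ is $\tr(\Theta^{-1}E\Theta^{-1}E)\ge\lm^2\|E\|_F^2$. Let $E=\widehat\Omega_j-\Omega^*_j$, and let $\mathcal S$ be the support of $\Omega^*_j$. Comparing the objective at $\widehat\Omega_j$ and at $\Omega^*_j$ gives
\[
\frac{\lm^2}2\|E\|_F^2\le\frac\tau2\|E\|_1+\tau\big(\|E_{\mathcal S}\|_1-\|E_{\mathcal S^c}\|_1\big)\le\frac32\tau\sqrt{s_j}\,\|E\|_F.
\]
Hence $\|E\|_F\le6\lm^{-2}\sqrt{s_j}\,\tau_{\Ic^*_j}$. \qed

\subsection{Proof of Theorem \ref{thm:gfdtl}}

We work on $\Ec$. Suppose that a minimizer equals $\Omega^*_j+E$ throughout an interval $I\subset\Bc^*_j$ with $|I|\ge n$. Replace its value on $I$ by $\Omega^*_j$, which preserves feasibility. In $T$ times the criterion \eqref{eq:gfdtl}, the loss decreases by
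\[
|I|\Big[\frac12\tr(ES_IE)+\tr\big(E\,\Omega^*_j(S_I-\Sigma^*_j)\big)\Big],
\]
and the penalties increase by at most $(\lambda_1T|I|\sqrt{s_j}+2\lambda_2T)\|E\|_F$. Since $\|S_I-\Sigma^*_j\|_F\le p\tau_{|I|}/2\le\lm/2$, we have $S_I\succeq(\lm/2)I_p$. Optimality therefore implies
\begin{equation}\label{eq:flat}
\frac\lm4\|E\|_F\le\frac{p\tau_{|I|}}{2\lm}+\lambda_1T\sqrt{s_j}+\frac{2\lambda_2T}{|I|}.
\end{equation}

\noindent\textbf{\emph{Proof of point (i).}}
If no $\widetilde T_l$ is at distance less than $n$ from $T^*_j$, the minimizer is constant on $[T^*_j-n,T^*_j+n)$. Apply \eqref{eq:flat} to both halves of this window. The triangle inequality gives $\eta_j\le Cc\,\eta_{\min}$, which is false for $c$ small. These $m^*$ windows are disjoint, so $\widetilde m\ge m^*$.

\medskip
\noindent\textbf{\emph{Proof of point (ii).}}
If $\widetilde m=m^*$, point (i) forces $|\widetilde T_j-T^*_j|<n$ for all $j$. The $j$-th estimated block then meets $\Bc^*_j$ in an interval of length at least $\Ic^*_j-2n\ge\Ic^*_j/2\ge n$. Apply \eqref{eq:flat} to that interval. \qed

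\subsection{Proof of Theorem \ref{thm:lower}}

We use the following fact \cite[Lemma 2.6]{Ts}. If two laws have Kullback--Leibler divergence at most $K$, every test between them has average error probability at least $e^{-K}/4$. We assume $\eta\le1/18$. A \emph{sign} is a uniform variable on $\{-1,1\}$.

\medskip
\noindent\textbf{\emph{Proof of point (i).}}
The construction uses rare episodes during which groups of coordinates are large and equal. Put
\[
w=\min(k,p),\quad d=\max(1,\lfloor k/p\rfloor),\quad N=\lfloor w/d\rfloor,\quad\ell=\log(ed),\quad\beta=2\ell^{1/\gamma}.
\]
Then $w/2\le Nd\le p$ and $Nd^2\le k$. Select $N$ disjoint groups of $d$ coordinates. Given $\xi=0$, let $X$ consist of independent signs. Given $\xi=1$, let all coordinates of a group equal $\sqrt\beta$ times one sign, with independent signs for different groups and for the remaining coordinates.

If $\xi$ is Bernoulli with parameter $\pi$, then $X$ is centered and its covariance matrix is block diagonal. The block of a group is $(1-\pi)I_d+\pi\beta\one\one^\top$, and the remaining coordinates have unit variance. We use two values of $\pi$:
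\[
\pi_0=\frac1{4\beta d},\qquad\pi_1=(1+\delta)\pi_0,\qquad\text{where }\delta=\frac{18\eta}{\sqrt N}\le1.
\]
All eigenvalues lie in $[3/4,3/2]$, and the two precision matrices differ in at most $Nd^2\le k$ entries. In each group, the eigenvalue $1+\pi(\beta d-1)$ of the common eigenvector $\one$ changes by at least $\delta/8$. Its inverse changes by at least $\delta/18$. The jump is therefore at least $\sqrt N\delta/18=\eta$.

Let $1\le h\le\Delta$ be an integer. For $z\in\{0,1\}^m$, place the change points at $T^*_j=(2j-1)\Delta+1+z_jh$, and alternate between $\pi_0$ and $\pi_1$. Let $H_j=[(2j-1)\Delta+1,(2j-1)\Delta+1+h)$ and
\[
\nu=1+\lfloor\log d/\log(1/\rho)\rfloor\ge c\ell.
\]
Partition the sample into intervals of length at most $\nu$, called cells, so that each $H_j$ is a union of $\lceil h/\nu\rceil$ cells. Draw one $\xi$ per cell, independently, with the parameter of its regime. Given these, draw the $X_t$ independently.

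We check Assumption \ref{as:dgp}. The tail bound is trivial for $s\le b$. For $s>b\ge2$, the event $|X_{u,t}X_{v,t}|>s$ requires $\xi=1$ and $s<\beta$. Its probability is then at most $1/d=e^{1-\ell}\le\exp(1-(s/b)^\gamma)$. For mixing, $(X_s)_{s\le t}$ and $(X_s)_{s\ge t+g}$ are independent unless $t$ and $t+g$ share a cell. In that case $g\le\nu-1$, and they are independent given the $\xi$ of that cell. Hence
\[
|\Pb(A\cap B)-\Pb(A)\Pb(B)|=\big|\Cov\big(\Pb(A\mid\xi),\Pb(B\mid\xi)\big)\big|\le\pi_1\le1/d\le\rho^g.
\]
So all these laws belong to $\mathcal M$.

The divergence between the two possible laws of $X_{H_j}$ is at most that of the underlying $\xi$'s. Bounding the latter by the $\chi^2$ divergence in each cell gives
\[
K:=\Big\lceil\frac h\nu\Big\rceil\,2\pi_0\delta^2\le C\Big\lceil\frac h\nu\Big\rceil\frac{\eta^2}{w\ell^{1/\gamma}}.
\]
Take $h=\lceil\min\{\Delta,c'\omega(k)\log(m/\epsilon)/\eta^2\}\rceil$. Since $\omega(k)\le Cw\ell^{1/\gamma}\nu$, we obtain
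\[
K\le C\eta^2+Cc'\log(m/\epsilon)\le\tfrac14\log(m/\epsilon)
\]
when $c'$ and $\eta$ are small enough. As $m/\epsilon\ge16$, this implies $me^{-K}\ge8\epsilon$.

Give $z$ the uniform prior. The pairs $(z_j,X_{H_j})$ are independent, and the other observations are independent of them. So $z$ can be recovered with probability at most $(1-e^{-K}/4)^m\le e^{-2\epsilon}<1-\epsilon$. An estimator whose errors are all less than $h/2$ determines $z$. Hence $r^*\ge h/2$. This proves point (i) and also shows that $r^*\ge1/2$.

\medskip
\noindent\textbf{\emph{Proof of points (ii) and (iii).}}

\emph{Construction.} Let $P$ be the largest power of two not exceeding $\min(p,k/2)$, and put
\[
d=\min(\lfloor k/P\rfloor-1,\ P-1)\ge1,\qquad N=\lfloor p/P\rfloor.
\]
Then $P(d+1)\le k$ and $Pd\ge k/8$. Indeed, $\lfloor x\rfloor-1\ge x/3$ for $x\ge2$, and $P(P-1)\ge\min(p,k/2)^2/8\ge k/8$. Moreover,
\begin{equation}\label{eq:cases}
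d^2/P\le8k^2/p^3\ \text{ if }k\ge2p,\qquad d\le2\ \text{ if }k<2p.
\end{equation}
Let $G=\mathbb F_2^{\log_2P}$, with characters $\chi_x(J)=(-1)^{x\cdot J}$. Means, norms and inner products of functions on $G$ refer to the uniform measure. Select $N$ disjoint groups of $P$ coordinates, each indexed by $G$. In each group, independently, draw $J\in G$ with a density $f$ and a sign $\varepsilon$, and set $X_x=\varepsilon\chi_x(J)$. The remaining coordinates are independent signs.

With the orthogonal matrix $H=(\chi_x(J)/\sqrt P)_{x,J}$, the covariance matrix of a group is $H\,\mathrm{diag}(f)H^\top$. Its eigenvalues are the values of $f$, and its inverse has entries $\langle1/f,\chi_{x+x'}\rangle$. Let $\Pb_0$ be the law with $f=1$ in all groups. Its covariance matrix is $I_p$.

We define a random alternative $\Pb_\vartheta$. Choose uniformly and independently a group, a set $\mathcal S\subset G\setminus\{0\}$ of size $d$, and signs $(\sigma_x)_{x\in\mathcal S}$. In that group use
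\[
f=\frac1{z(1+\psi)},\qquad\psi=\frac\eta{\sqrt{Pd}}\sum_{x\in\mathcal S}\sigma_x\chi_x,
\]
where $z$ is the normalizing constant. Here $\|\psi\|_\infty\le\eta\le1/18$, and $z\ge1$ by Jensen's inequality. It follows that $1/2\le f\le2$. The precision matrix of the group equals $z$ on the diagonal, $\pm z\eta/\sqrt{Pd}$ where $x+x'\in\mathcal S$, and zero elsewhere. It differs from the identity in at most $P(d+1)\le k$ entries, and by at least $\eta$ in Frobenius norm.

Put $\zeta=\|\psi\|_2=\eta/\sqrt P$. The prior mean of $\|\psi\|_4^4$ is at most $3\zeta^4$. We condition the prior on $\|\psi\|_4^4\le6\zeta^4$, an event of probability at least $1/2$. Write $1/(1+\psi)=1-\psi+\varphi$, where $0\le\varphi\le2\psi^2$. The mean of $\varphi$ is $z-1$, and $f-1=(-\psi+\varphi-(z-1))/z$. Consequently,
\begin{equation}\label{eq:linear}
\|f-1+\psi\|_2\le(z-1)\zeta+\|\varphi\|_2\le7\zeta^2.
\end{equation}

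\emph{Reduction to one divergence.} Take independent observations. The first regime has law $\Pb_0$. The second has law $\Pb_\vartheta$, starts at $2\Delta+1-h$ or at $2\Delta+1$, with $1\le h\le\Delta$, and ends at $3\Delta$. If $m\ge2$, the later regimes start at $(2j-1)\Delta+1$, $j\ge2$, and alternate between $\Pb_0$ and one fixed alternative. All these laws belong to $\mathcal M$.

We may reveal the variables $J$, which can only help the estimator. The signs then carry no information, and we view $\Pb_0$ and $\Pb_\vartheta$ as laws on $G^N$. Let $\Qb_n$ be the prior mixture of $\Pb_\vartheta^{\otimes n}$, and let $K_n=\mathrm{KL}(\Qb_n\,\|\,\Pb_0^{\otimes n})$. The divergence between the two hypotheses on $T^*_1$ is
\[
\mathrm{KL}\big(\Qb_{\Delta+h}\,\|\,\Pb_0^{\otimes h}\otimes\Qb_\Delta\big)=K_{\Delta+h}-K_\Delta.
\]
Since $\Pb_0$ is uniform, $K_{n+1}-K_n$ equals $N\log P$ minus the conditional entropy of observation $n+1$ given the first $n$. For an exchangeable sequence this entropy is non-increasing in $n$ \cite[Theorem 4.2.2]{CT}. Thus $K_n$ is convex in $n$, and $K_{\Delta+h}-K_\Delta\le hK_{2\Delta}/\Delta$.

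If $h\le\Delta/(1+K_{2\Delta})$, every test therefore has average error at least $1/(4e)>\epsilon$, and $r^*\ge h/2$. Together with $r^*\ge1/2$, this gives
\begin{equation}\label{eq:reduction}
r^*\ge\frac\Delta{4(1+K_{2\Delta})}.
\end{equation}

\emph{Second moment.} We bound $K_{2\Delta}$ by the mixture method, in the manner of \cite{Ba,Pa}. Let $(\psi,f)$ and $(\psi',f')$ be independent draws from the prior. They select the same group with probability $1/N$. By Jensen's inequality,
\[
e^{K_{2\Delta}}\le\int\Big(\frac{d\Qb_{2\Delta}}{d\Pb_0^{\otimes2\Delta}}\Big)^2d\Pb_0^{\otimes2\Delta}\le1+\frac1N\,\Eb\exp\big(2\Delta\langle f-1,f'-1\rangle\big).
\]
By \eqref{eq:linear}, $\langle f-1,f'-1\rangle\le\langle\psi,\psi'\rangle+C\zeta^3$. After this substitution, removing the conditioning from both draws costs a factor $4$.

Put $y=\Delta\eta^2/k$. Then $2\Delta\eta^2/(Pd)\le16y$ and $\Delta\zeta^3\le8yd/\sqrt P$. Let $\Lambda=\cosh(16y)$. Under the unconditioned prior, averaging first over the signs and then over $\mathcal S$ gives
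\[
\Eb e^{2\Delta\langle\psi,\psi'\rangle}\le\Eb\Lambda^{|\mathcal S\cap\mathcal S'|}\le\Big(1+\frac d{P-1}(\Lambda-1)\Big)^d.
\]
The last step expands $\prod_{x\in\mathcal S'}(1+(\Lambda-1)\one\{x\in\mathcal S\})$ and uses $\Pb(\mathcal R\subset\mathcal S)\le(d/(P-1))^{|\mathcal R|}$. We conclude that
\begin{equation}\label{eq:second}
e^{K_{2\Delta}}\le1+\frac4N\,e^{Cyd/\sqrt P}\Big(1+\frac{2d}P\big(\cosh(16y)-1\big)\Big)^d.
\end{equation}

For point (ii) we have $y\le1$. Then \eqref{eq:second} and \eqref{eq:cases} give
\[
K_{2\Delta}\le C(1+y^2d^2/P)\le C(1+\Delta^2\eta^4/p^3),
\]
and \eqref{eq:reduction} proves the claim.

For point (iii) we have $y\le c_\iota\log p$. If $k\ge2p$ or $P\ge\sqrt p$, then $d^2/P\le8p^{-2\iota}$ by \eqref{eq:cases}, and so
\[
e^{K_{2\Delta}}\le1+4\exp\big(Cp^{-\iota}\log p+16p^{16c_\iota-2\iota}\big).
\]
Otherwise $d\le2$ and $N\ge\sqrt p/2$, so $e^{K_{2\Delta}}\le1+Cp^{Cc_\iota-1/2}$. For $c_\iota$ small, both bounds are at most a constant depending only on $\iota$. The claim follows from \eqref{eq:reduction}, after decreasing $c_\iota$ if necessary. \qed

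\end{document}
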